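# Sparsest Truncations of the Gaussian Kernel's Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few nonzero features suffice to approximate, in Hilbert norm, an exact feature map of the Gaussian kernel, when the exact map may be chosen freely. The Taylor features of Cotter, Keshet and Srebro are one such approximation. For inputs ranging over all of $\mathbb R^d$ and squared error $\varepsilon$ below an absolute constant, the least number $B$ of nonzeros satisfies
$$B^{1/d}=\frac e2+\Theta\!\left((L/d)^{2/3}+L/d\right),\qquad L=\log(1/\varepsilon).$$
For a ball whose radius is a fixed multiple of $\sqrt d$ bandwidths, and any fixed $\varepsilon\in(0,1)$, we find the exact exponential growth rate in $d$. It is strictly smaller than that of the Taylor features. Our bounds count nonzeros rather than running time. They do not apply to maps, such as random Fourier features, that approximate only the kernel's values.

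## 1 Introduction

A kernel SVM can be trained with a fast linear solver once its feature map is replaced by an explicit approximation. Cotter et al. (2011) obtain one for the Gaussian kernel by writing the feature map in a basis of monomials and discarding those of high degree. Their analysis makes two points. The change in the SVM objective is controlled by the norm of the discarded part. The cost of a stochastic step is governed by the features that are *nonzero* on the current example, however many there are in total.

They also note that their projection is not optimal, and that its cost grows exponentially with the ratio of the data radius to the bandwidth $\sigma$. This leaves open how much of that cost comes from the choice of monomials and how much from the kernel itself.

In this paper we optimize over all exact feature maps, keeping the largest coordinates of each feature vector. One might expect the cost to grow without bound as the bandwidth shrinks. In fact it saturates. For every fixed squared error $\varepsilon\in(0,1)$, the number of nonzeros that is necessary and sufficient on the whole of $\mathbb R^d$ is $(e/2)^{d+o(d)}$, where $e/2\approx1.359$. For $e^{-d}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a small absolute constant, we also determine the order of the next term:
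$$B=(e/2)^d\exp\Theta\!\left(d^{1/3}\log^{2/3}(1/\varepsilon)\right).$$
For $\varepsilon\le\min(e^{-d},\varepsilon_0)$, the answer is $\Theta(\log(1/\varepsilon)/d)^d$.

On a ball of radius $\tau\sigma\sqrt d$, with $\tau$ and $\varepsilon$ fixed, we give the optimal exponent in closed form. For example, when $\tau^2=2$ the Taylor features use $6.75^{d+o(d)}$ nonzeros and the optimum is $(4/3)^{d+o(d)}$. Thus truncation can be made exponentially sparser, but at this scale every truncation is exponentially large. The constructions are existence results, and we have not optimized the absolute constants.

**Related Work** Yang et al. (2004) localize Taylor expansions around several centers, and Karvonen and Suzuki (2022) study linear approximation in the Gaussian kernel's Hilbert space on an interval. Random Fourier features (Rahimi and Recht, 2007) can now be computed in near-linear time (Mahabadi et al., 2026), under the weaker notion of error discussed in Section 6. Lower bounds for sparse approximation that hold in every orthonormal basis go back to Kashin (1985). We know of no earlier determination of the optimal sparsity for the Gaussian kernel.

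The constant $e/2$ appears in Beckner's (1975) entropic uncertainty principle. Polyanskiy and Samorodnitsky (2019) use his sharp Young inequality to obtain an uncertainty principle for sets that is optimal to first order in the dimension. Concentration of band-limited functions is understood for two balls (Slepian, 1964) and on the line (Abreu and Speckbacher, 2026). Jaming (2007) treats general sets, with constants depending on $d$. We need a second-order bound for general sets, and derive it from the complex hypercontractivity of Weissler (1979).

The exponent for balls has the form of a von Neumann entropy minus a mutual information. We took this idea from quantum information theory, where such differences arise in the compression of measurements on i.i.d. finite-dimensional sources (Winter, 2004; Devetak, 2005). Holevo (2021) studies the information term for Gaussian ensembles. Our proofs do not use these results, which do not give worst-case bounds on $\mathbb R^d$ or the $d^{1/3}$ term.

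## 2 Sparse Projections and Approximations

Rescale so that $\sigma=1$ and $K(x,x')=e^{-|x-x'|^2/2}$. Let $\mathcal H=L^2(\mathbb R^d)$ and
$$\psi_x(t)=(2/\pi)^{d/4}e^{-|t-x|^2},$$
so that $K(x,x')=\langle\psi_x,\psi_{x'}\rangle$. The function $\psi_x^2$ is the density of $\mathcal N(x,I/4)$. With the unitary Fourier transform, $|\hat\psi_x|^2$ is the density of $\mathcal N(0,I)$.

The $\psi_x$ span a dense subspace of $\mathcal H$. The exact feature maps of $K$ into $\ell^2$ are therefore the maps $x\mapsto U\psi_x$, where $U:\mathcal H\to\ell^2$ is a linear isometry. Their coordinates are $f_j(x)=\langle v_j,\psi_x\rangle$, where $\|v_j\|\le1$ and $\sum_jv_j\otimes v_j=I$.

**Definition.** For $X\subseteq\mathbb R^d$, let $B(X,\varepsilon)$ be the least $B$ with the following property. For some isometry $U$ and every $x\in X$, there is a vector $\tilde\phi(x)$ with at most $B$ nonzeros such that $\|U\psi_x-\tilde\phi(x)\|^2\le\varepsilon$.

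The best $\tilde\phi(x)$ keeps the set $S(x)$ of the $B$ coordinates largest in absolute value. We break ties by index, which makes $S$ measurable. The squared error is then $K(x,x)-\|\tilde\phi(x)\|^2$, the quantity in Theorem 1 of Cotter et al. Their fixed projections are a special case, and their argument still controls the SVM objective. With regularization $\lambda$, both minimizers have norm at most $\lambda^{-1/2}$, so the two optimal values differ by at most $\sqrt{\varepsilon/\lambda}$.

We write $L=\log(1/\varepsilon)$, and $P_\Omega$ for the projection onto frequencies $|\omega|\le\Omega$. The volume $V(r)$ of a ball of radius $r$ satisfies
$$(4r^2/d)^{d/2}\le V(r)\le(2\pi er^2/d)^{d/2}.\tag{1}$$
Until Section 5, the letters $c$ and $C$ denote positive absolute constants whose values may change.

Our constructions use two familiar devices. The first is leverage score sampling (Rudelson, 1999; Bach, 2017).

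**Lemma 1.** *Let $X$ lie in a ball of radius $R\ge1$, let $0<\delta\le1\le M$, and let $J:\mathcal H\to L^2(Z)$ be a linear isometry. Let $\mathcal E$ be a linear space of square-integrable functions satisfying $h(z)^2\le\Lambda(z)\|h\|^2$ for all $z\in Z$. Suppose that for each $x\in X$ there are $h_x\in\mathcal E$ with $\|h_x\|\le1$ and $A_x\subseteq Z$ such that*
$$\|J\psi_x-h_x\|\le\delta,\qquad\|1_{A_x^c}J\psi_x\|\le\delta,\qquad\int_{A_x}\Lambda\le M.$$
*Then $B(X,36\delta^2)\le CMd\,\delta^{-2}\log(3R/\delta)$.*

*Proof.* Take a $\delta$-net $X_0\subseteq X$ of size at most $(3R/\delta)^d$. Let $e_1,\dots,e_D$ be an orthonormal basis of the span of $\{h_x:x\in X_0\}$. Then $k=\sum e_i^2$ satisfies $k\le\Lambda$. Draw $n=\lceil3D\delta^{-2}\log(5|X_0|)\rceil$ independent points $z_i$ with density $k/D$, and define on this span
$$(Th)_i=h(z_i)\sqrt{D/(nk(z_i))}.$$
The matrix $T^*T$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $D/n$. By the matrix Chernoff bound (Tropp, 2012), $\|T^*T-I\|\le\delta$ except with probability $2De^{-n\delta^2/(3D)}$.

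Fix $x\in X_0$. The sum $\sum_{z_i\notin A_x}(Th_x)_i^2$ has terms in $[0,D/n]$ and mean at most $4\delta^2$. The number of $z_i$ in $A_x$ has mean at most $nM/D$. Each of these exceeds twice its stated bound with probability at most $e^{-n\delta^2/(3D)}$. Since $D\le|X_0|$, some sample avoids all the bad events.

The isometry $T(T^*T)^{-1/2}$ is within $\delta$ of $T$. Extend it isometrically using fresh coordinates, and compose with $J$ to obtain $U$. For $x\in X_0$, the vector $U\psi_x$ is within $(2+\sqrt8)\delta$ of a vector with at most $2nM/D$ nonzeros. Passing from $X_0$ to $X$ adds $\delta$, because $\|\psi_x-\psi_{x'}\|\le|x-x'|$. ∎

The second device averages over shifted partitions, in the manner of Hochbaum and Maass (1985).

**Lemma 2.** *Take $m$ countable measurable partitions of $\mathbb R^d$. Assign to each $x\in X$ a cell $Q_i(x)$ of the $i$th partition, in such a way that*
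$$\frac1m\sum_i\int_{Q_i(x)^c}\psi_x^2\le\delta^2.$$
*If $B(\{x\in X:Q_i(x)=Q\},\delta^2)\le B$ for all $i$ and $Q$, then $B(X,6\delta^2)\le mB$.*

*Proof.* Let $U_{i,Q}$ be the corresponding isometries. The map $h\mapsto m^{-1/2}(U_{i,Q}1_Qh)_{i,Q}$ is an isometry. It sends $\psi_x$ to within $\sqrt2\delta$ of the vector whose only nonzero blocks are $m^{-1/2}U_{i,Q_i(x)}\psi_x$, for $i=1,\dots,m$. Truncating these blocks adds at most $\delta$, and $(1+\sqrt2)^2<6$. ∎

## 3 Band-Limited Features

The function $\psi_0$ is concentrated on $|t|^2\lesssim d/4$ in space and on $|\omega|^2\lesssim d$ in frequency. The product of the two volumes, divided by $(2\pi)^d$, is roughly $(e/2)^d$. Cutting off both variables separately loses a factor exponential in $\sqrt d$. We avoid this loss by splitting the frequencies into thin shells and showing that the higher shells occupy less space.

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
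$$B(\mathbb R^d,\varepsilon)\le\begin{cases}(e/2)^d\exp(Cd^{1/3}L^{2/3})&\text{if }L\le d,\\(CL/d)^d&\text{if }L\ge d.\end{cases}$$

*Proof for $L\le d$.* Set
$$\theta=\tfrac1{32}(L/d)^{1/3},\qquad\beta^2=128\theta d\ge4L,\qquad\Delta=3L/\theta=96d^{1/3}L^{2/3}.$$
Let $\chi$ be the square root of the $\mathcal N(0,\beta^2)$ density, and let $Y$ be the Fourier multiplier $|\omega|^2/2$. Then
$$(Jh)(a,\cdot)=\chi(Y-a)h$$
defines an isometry into $L^2(\mathbb R\times\mathbb R^d)$ that commutes with translations in $t$. We apply Lemma 1 with
$$A_x=\{(a,t):a\ge-\Delta,\ \ a+2|t-x|^2\le d+\Delta\}.$$

*Concentration on $A_x$.* We may take $x=0$. Regard $(J\psi_0)^2$ as a probability density. Since $e^{-\theta y/2}\chi(y)=e^{\theta^2\beta^2/4}\chi(y+\theta\beta^2)$, Plancherel's theorem in $a$ gives
$$\int e^{\theta a}J\psi_0(a,t)^2\,da=e^{\theta^2\beta^2/2}\,\mathbb E_\eta\big|e^{(\theta/2+i\eta)Y}\psi_0(t)\big|^2,\qquad\eta\sim\mathcal N\big(0,\tfrac1{4\beta^2}\big).\tag{2}$$
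The function inside the modulus is $(2/\pi)^{d/4}\zeta^{-d/2}e^{-|t|^2/\zeta}$, where $\zeta=1-\theta-2i\eta$.

Identity (2) also holds with $0$ in place of $\theta$. It then shows that the law of $t$ is the mixture over $\eta$ of $\mathcal N(0,(1+4\eta^2)I/4)$. Separating the event $|\eta|>1/2$ and using a chi-squared tail bound gives
$$\Pr[2|t|^2>8d]\le2e^{-\beta^2/2}+e^{-2d}\le3\varepsilon^2.$$

Next we claim that, for every $\eta$,
$$\int_{2|t|^2\le8d}e^{2\theta|t|^2}\big|e^{(\theta/2+i\eta)Y}\psi_0(t)\big|^2dt\le e^{\theta d+8\theta d\eta^2}.\tag{3}$$
For $|\eta|\ge1$, the left side is at most $e^{8\theta d}(1-\theta)^{-d/2}\le e^{9\theta d}$. For $|\eta|\le1$, the integral over all $t$ equals $(\operatorname{Re}\zeta-\theta|\zeta|^2)^{-d/2}$, and
$$\operatorname{Re}\zeta-\theta|\zeta|^2=1-2\theta+2\theta^2-\theta^3-4\theta\eta^2\ge e^{-2\theta}-4\theta\eta^2\ge e^{-2\theta-8\theta\eta^2}$$
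because $\theta\le1/32$. This proves (3).

We have $\theta^2\beta^2/2\le L$ and $\mathbb Ee^{8\theta d\eta^2}\le2$. Thus (2), (3) and Markov's inequality give
$$\Pr[a+2|t|^2>d+\Delta,\ 2|t|^2\le8d]\le2e^{L-\theta\Delta}=2\varepsilon^2.$$
Finally, $a$ is distributed as a nonnegative variable plus $\mathcal N(0,\beta^2)$ noise, so $\Pr[a<-\Delta]\le e^{-\Delta^2/(2\beta^2)}\le\varepsilon^2$. Altogether, $\|1_{A_x^c}J\psi_x\|\le3\varepsilon$.

*Counting features.* Define $J'$ in the same way as $J$, with $\chi$ replaced by $\chi_1=\chi1_{[-\Delta,\Delta]}$. Then $\|J-J'\|\le\sqrt2\varepsilon$. Let $\mathcal E$ be the range of $J'$ and put $h_x=J'\psi_x$. We have $\|J'h\|=\|\chi_1\|\|h\|$ and $\sup\chi^2\le1/2\le\|\chi_1\|^2$. By Cauchy–Schwarz in $\omega$, we may therefore take
$$\Lambda(a,t)=(2\pi)^{-d}V\big(\sqrt{2(a+\Delta)_+}\big).$$
By (1) and the arithmetic–geometric mean inequality,
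$$\int_{A_x}\Lambda\le\Big(\frac ed\Big)^d\int_{-\Delta}^{d+\Delta}\big((a+\Delta)(d+\Delta-a)\big)^{d/2}da\le(d+2\Delta)\Big(\frac e2\Big)^de^{2\Delta}=:M.$$
On any ball of radius $R\ge1$, Lemma 1 now gives squared error $(18\varepsilon)^2$ with at most $CMd\varepsilon^{-2}\log(R/\varepsilon)$ nonzeros.

*Removing the radius.* Let $\ell=\sqrt d/\varepsilon$ and $m=\lceil d/\varepsilon^2\rceil$. For $i=1,\dots,m$, take the grid of cubes of side $2\ell m$ shifted by $2\ell i(1,\dots,1)$, and let $Q_i(x)$ be the cube containing $x$. Each coordinate of $x$ is at distance less than $\ell$ from a wall of at most one grid. By Chebyshev's inequality, the average in Lemma 2 is at most $d/m+d/(4\ell^2)\le2\varepsilon^2$. Applying that lemma with $\delta=18\varepsilon$ gives
$$B(\mathbb R^d,1944\varepsilon^2)\le CMd^2\varepsilon^{-4}\log(d/\varepsilon).$$
This suffices, since $1944\varepsilon^2\le\varepsilon$ and $L+\log d\le Cd^{1/3}L^{2/3}$.

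*Proof for $L\ge d$.* Here we use lattice sampling (Petersen and Middleton, 1962). Let $\Omega=C_0\sqrt L$, with $C_0$ a large constant. The Minkowski–Hlawka theorem provides a lattice $\Gamma$ with minimum distance at least $2\Omega$ and covolume at most $V(2\Omega)$. By packing,
$$\sum_{\gamma\in\Gamma}e^{-|\gamma|^2/4}\le1+\sum_{k\ge1}(2k+3)^de^{-k^2\Omega^2}\le2.$$
By Poisson summation, the same bound holds for every translate of $\Gamma$.

Let $\Gamma^*$ be $2\pi$ times the dual lattice. Its covolume $v$ is at least $(2\pi)^d/V(2\Omega)$. The sampling map $Th=(\sqrt v\,h(y))_{y\in\Gamma^*}$ satisfies
$$\|Th\|^2=\int_{\mathbb R^d/\Gamma}\Big|\sum_\gamma\hat h(\omega+\gamma)\Big|^2d\omega.$$
It is therefore isometric on the range of $P_\Omega$, and we extend this restriction to an isometry $U$. By Cauchy–Schwarz,
$$\|T(I-P_\Omega)\psi_x\|^2\le2\int_{|\omega|>\Omega}e^{|\omega|^2/4}|\hat\psi_x|^2\le2^{d+1}e^{-\Omega^2/8}.$$
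The same bound holds for $\|(I-P_\Omega)\psi_x\|^2$, so $\|U\psi_x-T\psi_x\|\le\sqrt\varepsilon/2$.

For $0<a\le1$, Poisson summation gives
$$v\sum_{y\in\Gamma^*}e^{-a|y-x|^2}\le2(\pi/a)^{d/2}.$$
Keep the coordinates of $T\psi_x$ with $|y-x|\le\Omega$. Taking $a=1$ bounds the discarded squared norm by $2^{1+d/2}e^{-\Omega^2}\le\varepsilon/4$. Taking $a=d/\Omega^2$ bounds the number kept by $2e^d(\pi\Omega^2/d)^{d/2}/v\le(CL/d)^d$. ∎

## 4 A Matching Lower Bound

If few coordinates are kept at each point, then some feature $f_j$ is concentrated on a small set. That feature is also nearly band-limited. We show that these two properties conflict, starting from the following result.

**Claim 1 (Weissler, 1979).** *Let $1<p\le2\le q<\infty$, and let $\xi\in\mathbb C$ with $|\xi|<1$. Let $T_\xi$ multiply the Hermite polynomials of degree $k$ by $\xi^k$. If $|p-2-\xi^2(q-2)|\le p-|\xi|^2q$, then $T_\xi$ is a contraction from $L^p$ to $L^q$ of the standard Gaussian measure.*

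Since $p\le q$, the one-dimensional statement tensorizes to $\mathbb R^d$. The next lemma is Weissler's passage from the Hermite semigroup to the heat semigroup. We parametrize it so that the bound is the modulus of an analytic function. For $|u|<1$, put
$$s=\frac u{1-u^2},\qquad\Psi(u)=\frac{s+u}2-\operatorname{artanh}u=\sum_{k\ge1}\Big(\frac12-\frac1{2k+1}\Big)u^{2k+1}.$$
The real parts of $s$ and $u$ have the same sign, and $|\Psi(u)|\le|u|^3/3$ when $|u|\le1/2$.

**Lemma 3.** *Let $g\in L^2(\mathbb R^d)$ have norm one and vanish outside a set $A$ of finite measure, and let $\Omega>0$. Draw $\omega$ with density $|\hat g|^2$, and set*
$$Y=\frac d2\Big(\frac{|\omega|^2}{\Omega^2}-1\Big),\qquad e^z=\frac{|A|\Omega^d}{(\pi ed/2)^{d/2}}.$$
*If $|u|<1$ and $\operatorname{Re}u>0$, then $|\mathbb Ee^{-sY}|\le|e^{uz+d\Psi(u)}|$.*

*Proof.* By dilation we may assume that $\Omega^2=d$. Let
$$\theta=\operatorname{Re}u,\qquad p=\frac2{1+\theta},\qquad m=p-1,\qquad q=\frac pm,\qquad\xi=\frac{1-u}{1+u}.$$
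Then $|\xi|<1$, $\operatorname{Re}\xi>0$ and $\operatorname{Re}(1+\xi)^{-1}=1/p$. The last identity says that $m-|\xi|^2=(1-m)\operatorname{Re}\xi$. It follows that
$$|m+\xi^2|^2=(m-|\xi|^2)^2+4m(\operatorname{Re}\xi)^2=(1+m)^2(\operatorname{Re}\xi)^2.$$
The condition of Claim 1 reads $(1-m)|m+\xi^2|\le(1+m)(m-|\xi|^2)$, so it holds with equality.

By Mehler's formula, the bilinear form of $T_\xi$ has the following kernel with respect to Lebesgue measure:
$$(2\pi)^{-d}(1-\xi^2)^{-d/2}\exp\Big(-\frac{|x-y|^2}{8s}-\frac{|x|^2+|y|^2}{2(1+\xi)}\Big).$$
Apply this form to $g(x/2)e^{|x|^2/(2+2\xi)}$ and $\bar g(y/2)e^{|y|^2/(2+2\xi)}$. The product of their Gaussian $L^p$ norms is $(2/\pi)^{d/p}\|g\|_p^2$. We also have
$$\iint g(x)\bar g(y)e^{-|x-y|^2/(2s)}dx\,dy=(2\pi s)^{d/2}\,\mathbb Ee^{-s|\omega|^2/2},\qquad1-\xi^2=4s\xi.$$
Claim 1 therefore gives
$$|\mathbb Ee^{-s|\omega|^2/2}|\le(2/\pi)^{d\theta/2}|\xi|^{d/2}\|g\|_p^2.$$
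By Hölder's inequality, $\|g\|_p^2\le|A|^\theta=(\pi e/2)^{d\theta/2}e^{\theta z}$. Multiplying by $|e^{sd/2}|$ and using $\log\xi=-2\operatorname{artanh}u$ completes the proof. ∎

For real $u$ we have $\|P_\Omega g\|^2=\Pr[Y\le0]\le\mathbb Ee^{-sY}$. This yields the operator norm bound
$$\|1_AP_\Omega\|^2\le e^{du^3/3}\left(\frac{|A|\Omega^d}{(\pi ed/2)^{d/2}}\right)^u,\qquad0<u\le\tfrac12.\tag{4}$$
Bound (4) cannot force $z$ to be positive. Complex values of $u$ can, because $\operatorname{Re}u^3$ has negative mean on a right half-circle.

**Theorem 2.** *Suppose that $80\le L=\log(1/\varepsilon)\le d/8$. If a nonzero $g\in L^2(\mathbb R^d)$ vanishes outside a set $A$ of finite measure and $\|(I-P_\Omega)g\|^2\le\varepsilon\|g\|^2$, then*
$$|A|\,\Omega^d\ge(\pi ed/2)^{d/2}\exp\big(d^{1/3}L^{2/3}/52\big).$$

*Proof.* Normalize $g$ and use the notation of Lemma 3. Since $Y\ge-d/2$, the function
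$$H(u)=\mathbb E\big[e^{-sY}1_{Y\le0}\big]$$
is analytic on the unit disc. It satisfies $H(0)\ge1-\varepsilon$.

Consider the circle of radius $r=(L/d)^{1/3}\le1/2$. On its left half, $|H|\le1$. On its right half, $H$ is within $\varepsilon$ of $\mathbb Ee^{-sY}$. Write $z_+=\max(z,0)$. As $d|\Psi|\le L/3$ on the circle, Lemma 3 gives $|H(u)|\le2|e^{uz_++d\Psi(u)}|$ on the right half. Moreover,
$$\int_{-\pi/2}^{\pi/2}\operatorname{Re}\Psi(re^{i\varphi})\,d\varphi=\sum_{k\ge1}(-1)^k\frac{2k-1}{(2k+1)^2}r^{2k+1}\le-\frac{r^3}9+\frac{3r^5}{25}\le-\frac{r^3}{13}.$$
Since $\log|H|$ is subharmonic,
$$2\pi\log(1-\varepsilon)\le\pi\log2+2rz_+-L/13.$$
For $L\ge80$ this forces $2rz_+\ge L/26$, which is the assertion. ∎

At higher precision we use a standard argument along rays, as in Kovrijkine (2001).

**Lemma 4.** *If $h=P_\Omega h\in L^2(\mathbb R^d)$ and $|A|=V(r)$, then $\|1_{A^c}h\|^2\ge e^{-C\Omega r}\|1_Ah\|^2$.*

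*Proof.* Assume that $h\neq0$ and $r>0$, and translate so that $|h|$ is largest at $0$. Along any line through $0$, the function $f=h/h(0)$ is entire, with $f(0)=1$ and $|f(\zeta)|\le e^{\Omega|\zeta|}$.

Cartan's estimate (Levin, 1964, Chapter I, Theorem 11) states that
$$\log|f(\zeta)|\ge-C\log\max_{|\zeta'|\le2eR}|f(\zeta')|$$
for $|\zeta|\le R$, outside discs whose radii sum to at most $R/8$. Take $R=8r/3$. Then $|f|\ge e^{-C\Omega r}$ on a subset of $[0,R]$ of length at least $2r$.

In polar coordinates, this shows that $|h|\ge e^{-C\Omega r}\|h\|_\infty$ on a set of volume at least $V(2r)\ge2|A|$. The part of this set outside $A$ has volume at least $|A|$, whereas $\|1_Ah\|^2\le|A|\|h\|_\infty^2$. ∎

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$B(\mathbb R^d,\varepsilon)^{1/d}\ge\frac e2+c\big((L/d)^{2/3}+L/d\big).$$

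*Proof.* Let the features $f_j$ and the sets $S(x)$ attain $B=B(\mathbb R^d,\varepsilon)$. Since $f_j=v_j*\psi_0$ and $\|v_j\|\le1$,
$$\|(I-P_\Omega)f_j\|^2\le(2\pi)^{d/2}e^{-\Omega^2/2}\qquad\text{for all }\Omega\ge0.\tag{5}$$

We first localize. Fix a probability density $k$ whose Fourier transform is supported in $|\omega|\le d^{-1/2}$. For a cube $Q$, let $w=1_Q*k$ and $W=\int w^2$, so that $0\le w\le1$. As $Q$ grows, $\|w-1_Q\|^2/|Q|\to0$. We may therefore choose $Q$ with $|Q|\le2W$ and $\int_{Q^c}w^2\le\varepsilon W$. Put
$$A_j=\{x\in Q:j\in S(x)\},\qquad p_j=\|wf_j\|^2,\qquad b_j=\|1_{A_j^c}wf_j\|^2.$$
Since $\sum_jf_j(x)^2=1$, we have
$$\sum_jp_j=W,\qquad\sum_jb_j\le2\varepsilon W,\qquad\sum_j|A_j|\le2BW.\tag{6}$$

Suppose that $p_j>0$ and $b_j\le4\gamma p_j$ for some $0<\gamma\le1/100$. Define $\Omega_j>0$ by
$$(2\pi)^{d/2}e^{-\Omega_j^2/2}=\gamma p_j.\tag{7}$$
This is possible because (5) gives $p_j\le(2\pi)^{d/2}$. The function $g=1_{A_j}wf_j$ vanishes outside $A_j$. The function $h=wP_{\Omega_j}f_j$ has frequencies of norm at most $\Omega_j+d^{-1/2}$. By (5) and the triangle inequality,
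$$\|g-h\|^2\le9\gamma p_j\le10\gamma\|g\|^2.\tag{8}$$

*The range $100\le L\le c_1d$.* By (6), some $j$ with $p_j>0$ satisfies $b_j/\varepsilon+|A_j|/B\le4p_j$. Take $\gamma=\varepsilon$. The inequality $y^d\le d^{d/2}e^{y\sqrt d-d}$ gives
$$(\Omega_j+d^{-1/2})^de^{-\Omega_j^2/2}\le e(d/e)^{d/2}.$$
Together with (7), this yields
$$|A_j|(\Omega_j+d^{-1/2})^d\le4eB\varepsilon^{-1}(2\pi d/e)^{d/2}.$$
By (8), Theorem 2 applies to $g$ with error $10\varepsilon$. Hence
$$B\ge\frac\varepsilon{4e}\Big(\frac e2\Big)^d\exp\Big(\frac{d^{1/3}(L-\log10)^{2/3}}{52}\Big)\ge\Big(\frac e2\Big)^de^{cd^{1/3}L^{2/3}},\tag{9}$$
provided that $c_1$ is a small enough absolute constant. This proves the theorem in this range.

*The range $L\ge C_1d$, with $C_1$ a large constant.* Here we count many features at once. Let $\Omega^2=L/2$ and $\alpha=(2\pi)^{d/2}e^{-L/4}$, and define
$$\rho=\int w(x)^2\,\psi_x\otimes\psi_x\,dx,$$
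so that $p_j=\langle v_j,\rho v_j\rangle$. The nonzero eigenvalues of $\rho$ are those of $w\mathcal Kw$, where $\mathcal K$ is the Fourier multiplier $(2\pi)^{d/2}e^{-|\omega|^2/2}$. We have $w\mathcal Kw\succeq\alpha\,wP_\Omega w$, and the right side has norm at most $\alpha$. By monotonicity of eigenvalues,
$$\sum_j\min(p_j/\alpha,1)\ge\operatorname{tr}\min(\rho/\alpha,1)\ge\operatorname{tr}(wP_\Omega w)=\frac{WV(\Omega)}{(2\pi)^d}\ge W(cL/d)^{d/2}.\tag{10}$$

Take $\gamma=\sqrt\varepsilon$. By (6), the indices with $b_j>4\gamma p_j$ contribute at most $W$ to the left side of (10). This is at most half of the right side.

For any other $j$ with $p_j>0$, inequality (8) gives $\|1_{A_j^c}h\|^2\le40\sqrt\varepsilon\,\|1_{A_j}h\|^2$. Also, $y=\Omega_j^2/L$ is at least $1$ by (7). Lemma 4 and (1) then give
$$|A_j|\ge V(cL/\Omega_j)\ge(cL/d)^{d/2}y^{-d/2}.$$
On the other hand, since $L\ge d$,
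$$\min(p_j/\alpha,1)=\min\big(e^{-L(y-3/2)/2},1\big)\le(3/y)^{d/2}.$$
Thus $|A_j|\ge(cL/d)^{d/2}\min(p_j/\alpha,1)$. Summing over these $j$ and using (6) and (10) yields $B\ge(cL/d)^d$. For $C_1$ large, this proves the theorem in this range.

*The range $c_1d<L<C_1d$.* For $\varepsilon_0$ small enough, we have $c_1d\ge100$ here. Apply (9) at error $e^{-c_1d}$, and use the monotonicity of $B$ in $\varepsilon$. This gives $B^{1/d}\ge e/2+c$, which suffices because $L/d<C_1$. ∎

Theorems 1 and 3 together give the formula stated in the abstract.

## 5 Comparison with the Taylor Features

Let $X$ be the ball of radius $\tau\sqrt d$ centered at the origin, and write
$$G(y)=(y+1)\log(y+1)-y\log y.$$
The squared error of the degree-$r$ Taylor features at $x$ is the probability that a Poisson variable of mean $|x|^2$ exceeds $r$. For fixed $\varepsilon$, they therefore need degree $r=\tau^2d+O(\sqrt d)$. The number of nonzeros is then $\binom{d+r}r=e^{dG(\tau^2)+O(\sqrt d)}$.

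**Theorem 4.** *Fix $\tau>0$ and $\varepsilon\in(0,1)$, and define $N>0$ by $N(N+1)=\tau^2$. Then*
$$\log B(X,\varepsilon)=dE(\tau)+O(\sqrt d),\qquad E(\tau)=G(N)-\log(2N+1),$$
*where the implied constant depends on $\tau$ and $\varepsilon$.*

The derivative of $E$ with respect to $N$ is $\log(1+1/N)-2/(2N+1)>0$. Thus $E$ increases from $0$ to $\log(e/2)$.

*Proof.* In this proof, constants may depend on $\tau$ and $\varepsilon$, and $d$ is large. Let $\nu=2N+1=\sqrt{1+4\tau^2}$. Let $\mu$ and $q$ be the densities of $\mathcal N(0,\tau^2I)$ and $\mathcal N(0,\nu^2I/4)$.

The operator $\rho=\mathbb E_{x\sim\mu}\psi_x\otimes\psi_x$ has kernel $e^{-|t-t'|^2/2}q((t+t')/2)$. By Mehler's formula,
$$\rho=e^{-dG(N)}\Big(\frac N{N+1}\Big)^{\mathcal D},\qquad\mathcal D=\frac{|t|^2}\nu-\frac\nu4\nabla^2-\frac{\nu d}2.$$
Put $\Xi_x(t)=|t|^2/\nu-\nu|t-x|^2$. Direct calculation gives
$$\mathcal D\psi_x=\Xi_x\psi_x,\qquad\psi_x^2=q\,\nu^de^{2\Xi_x/\nu}.\tag{11}$$
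Under the density $\psi_x^2$, the function $\Xi_x$ has mean $(|x|^2-\tau^2d)/\nu$ and variance $O(d+|x|^2)$. Hence
$$\|\mathcal D\psi_x\|^2=\|\Xi_x\psi_x\|^2=O\big(d+(|x|^2-\tau^2d)^2\big).\tag{12}$$

*Upper bound.* First consider a shell $|x|^2=\tau^2d+O(\sqrt d)$. Let $\Pi$ be the spectral projection onto $\mathcal D\le C\sqrt d$. Apply Lemma 1 with $J=I$, with $\mathcal E$ the range of $\Pi$, and with
$$h_x=\Pi\psi_x,\qquad A_x=\{\Xi_x\ge-C\sqrt d\}.$$
By (12) and Chebyshev's inequality, both error conditions hold for any prescribed $\delta$ once $C$ is large.

We have $\Pi\preceq e^{dG(N)+O(\sqrt d)}\rho$, and the kernel of $\rho$ has diagonal $q$. So we may take $\Lambda=e^{dG(N)+O(\sqrt d)}q$. By (11), $\int_{A_x}q\le\nu^{-d}e^{O(\sqrt d)}$. At any fixed error, the shell therefore needs at most $e^{dE(\tau)+O(\sqrt d)}$ nonzeros. This bound is uniform for $\tau$ in compact subsets of $(0,\infty)$.

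To cover the ball, apply Lemma 2 with $\delta^2=\varepsilon/6$. The $i$th partition sorts points $t$ by the value of $|t|^2-d/4$, using intervals of length $2\ell m$ shifted by $2\ell i$. Let $Q_i(x)$ be the cell whose interval contains $|x|^2$. Under $\psi_x^2$, the variable $|t|^2-d/4$ has mean $|x|^2$ and variance $O(d)$. The first hypothesis of the lemma thus holds with $m=O(1)$ and $\ell=O(\sqrt d)$.

Each resulting set of inputs is a shell on which $|x|^2$ varies by $O(\sqrt d)$. Choose $\tau_0>0$ with $G(2\tau_0^2)\le E(\tau)$. For shells within radius $\tau_0\sqrt d$, use the Taylor features of degree $\lfloor2\tau_0^2d\rfloor$. For the others, use the shell bound at some $\tau'\in[\tau_0,\tau]$, where $E(\tau')\le E(\tau)$.

*Lower bound.* Let $f_j$ and $S(x)$ attain $B=B(X,\varepsilon)$. Put $A_j=\{x\in X:j\in S(x)\}$ and $F_j=\sqrt\mu\,f_j$. Define $\delta>0$ by $9\delta^2=(1-\varepsilon)/2$. Since $\int_X\mu\ge1/2$,
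$$\sum_j\|1_{A_j}F_j\|^2\ge9\delta^2.$$

Now let $\Pi$ project onto $\mathcal D\ge-C\sqrt d$, and put $F_j'(x)=\sqrt{\mu(x)}\,\langle v_j,\Pi\psi_x\rangle$. Averaging (12) over $\mu$ shows that $\sum_j\|F_j-F'_j\|^2\le\delta^2$ for $C$ large. The numbers $p_j=\|F_j'\|^2=\langle v_j,\Pi\rho\Pi v_j\rangle$ satisfy
$$\sum_jp_j\le1,\qquad p_j\le e^{-dG(N)+O(\sqrt d)}.$$

The probability density $\sum_j|\hat F_j|^2$ has characteristic function
$$y\mapsto K(0,y)\int\sqrt{\mu(x)\mu(x+y)}\,dx=e^{-\nu^2|y|^2/(8\tau^2)}.$$
Hence $\sum_j\|(I-P_\Omega)F_j\|^2\le\delta^2$ for $\Omega^2=\nu^2(d+C\sqrt d)/(4\tau^2)$.

Apply the triangle inequality, then (4) with $u=d^{-1/3}$, and then Hölder's inequality:
$$\delta^2\le\sum_j\|1_{A_j}P_\Omega F'_j\|^2\le e^{1/3}\left(\frac{\Omega^d\sum_jp_j|A_j|}{(\pi ed/2)^{d/2}}\right)^u.$$
By (1), $\sum_j|A_j|\le B(2\pi e\tau^2)^{d/2}$. The expression in parentheses is therefore at most $B\nu^de^{-dG(N)+O(\sqrt d)}$. Solving for $B$ completes the proof. ∎

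Letting $\tau\to\infty$ and using Theorem 1 shows that $B(\mathbb R^d,\varepsilon)^{1/d}\to e/2$ for **every** fixed $\varepsilon\in(0,1)$. Retaining even one percent of the squared norm requires the full exponent.

Table 1 compares the two rates. The Taylor exponent is always larger, since $E(\tau)<G(N)<G(\tau^2)$. The ratio $G(\tau^2)/E(\tau)$ tends to $1$ as $\tau\to0$ and to infinity as $\tau\to\infty$. In the exponent, monomials are thus nearly optimal for wide bandwidths and arbitrarily far from optimal for narrow ones.

*Table 1: The limit of $(\text{number of nonzeros})^{1/d}$ on a ball of radius $\tau\sigma\sqrt d$, at fixed error.*

| $\tau^2$ | 0.11 | 0.75 | 2 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| Taylor features | 1.431 | 3.304 | 6.750 | 17.65 | $\infty$ |
| Optimal | 1.165 | 1.299 | 1.333 | 1.350 | 1.359 |

## 6 Relationship to Random Fourier Features

A truncation with squared error $\varepsilon$ approximates every kernel value to within $2\sqrt\varepsilon$. Approximating kernel values alone is much easier. On the ball of Theorem 4, $O(d\log d)$ random Fourier features achieve any fixed uniform accuracy (Rahimi and Recht, 2007).

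Cotter et al. observe that their projection theorem does not cover these features. Theorem 4 shows that no change of coordinates can bring them within its scope. Fix $\tau$, let $\tilde\phi$ be any map with $e^{o(d)}$ nonzeros, and let $U$ be any isometry. Then some $x$ in the ball satisfies
$$\|U\psi_x-\tilde\phi(x)\|\ge1-o(1),$$
which is asymptotically the error of the zero map.

## 7 Summary

We have determined how sparse a truncation of an exact Gaussian feature map can be. On all of $\mathbb R^d$, at any fixed error in $(0,1)$, the base of the exponential is $e/2$. For errors below an absolute constant, the excess of $B^{1/d}$ over $e/2$ is determined up to constant factors in every dimension. On balls of radius $\tau\sigma\sqrt d$, with $\tau$ and the error fixed, the exponent is $E(\tau)$.

We do not know the constant in the $d^{1/3}$ term. Nor do we know whether optimally sparse features can be generated, as the Taylor features can, in constant time per nonzero and without a large stored table.
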